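# Optimal Memory for Streaming PCA via Unbiased Frequent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions computes a $(1+\varepsilon)$-approximate rank-$k$ PCA of a stream of rows in $\mathbb R^d$ using $O(dk/\varepsilon)$ *words* of memory. The lower bound known since 2014 is $\Omega(dk/\varepsilon)$ *bits*. We close this gap: with $w$-bit words, the randomized memory complexity is $\Theta(dk/\varepsilon+dkw)$ bits. The algorithm applies the capped, unbiased sampling rule of optimal client sampling to the spectrum of a covariance matrix. Large directions are kept, and small ones are replaced by an unbiased random estimate. The errors of $L$ such compressions grow like $\sqrt L$ in operator norm, with no logarithmic factor. A hierarchy of geometrically shrinking sketches can therefore be stored with a constant number of bits per entry on average. The same compressor shows that sketching the covariance of $s$ clients, to error $\alpha$ times its trace, takes $\Theta(d\sqrt s/\alpha)$ bits of communication, apart from $O(1)$ words per client.

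## 1 Introduction

We study principal component analysis (PCA) in the row-update streaming model. The rows of $A\in\mathbb R^{n\times d}$ arrive once each, in arbitrary order. Let $C=A^\top A$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The goal is to output an orthogonal projection $P$ of rank $k$ such that

$$\|A-AP\|_F^2\le(1+\varepsilon)\,T_k,\qquad T_k:=\sum_{i>k}\lambda_i. \tag{1}$$

Write $\|\cdot\|$ for the operator norm. A standard route to (1) is a *covariance sketch*, a positive semidefinite (PSD) matrix $\widehat C$ with

$$\|\widehat C-C\|\le \frac{\varepsilon T_k}{2k}. \tag{2}$$

Under (2), $\operatorname{tr}(PC)$ and $\operatorname{tr}(P\widehat C)$ differ by at most $\varepsilon T_k/2$ for every rank-$k$ projection $P$. Hence the top $k$ eigenvectors of $\widehat C$ give (1).

### 1.1 Motivation: The Word-Size Gap in Streaming PCA

**Deterministic Sketches.** Frequent Directions (Liberty, 2013; Ghashami & Phillips, 2014) keeps $O(k/\varepsilon)$ rows and repeatedly shrinks their singular values. It achieves (1) and (2) with $O(dkw/\varepsilon)$ bits, where the word size $w$ is at least logarithmic in $n$, $d$ and the magnitude of the entries.

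**Lower Bounds.** Woodruff (2014) proved that every randomized algorithm for (1) needs $\Omega(dk/\varepsilon)$ bits. This leaves a factor $w$ open. Accordingly, the optimality theorem of Ghashami et al. (2016, Theorem 1.4) assumes a constant word size.

**Low-Precision Sketches.** Rounding a *finished* sketch is easy. The difficulty is that a streaming sketch is rewritten many times, and each rewrite adds rounding error. Buffers reduce the number of rewrites. But if their errors are biased, each buffer needs the same relative accuracy as the whole sketch, and so just as many rows. Unbiased errors cancel, which allows the buffers to be smaller.

### 1.2 Contributions

Our starting point is the optimal client sampling of Chen, Horváth & Richtárik (2022). It keeps all terms of a sum above a threshold and replaces the rest by an unbiased sample of equal-norm terms. We obtain the following results.

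- We give a compressor for PSD matrices whose errors accumulate at a *square-root rate in operator norm, with no logarithmic factor* (Lemma 1).
- We give a one-pass sketch with error $\alpha\operatorname{tr}C$ that uses *$O(d/\alpha)$ bits and $O(1)$ words* (Theorem 6).
- We prove that *the randomized memory complexity of both (1) and (2) is $\Theta(dk/\varepsilon+dkw)$ bits* (Theorem 7). The upper bound is the new part. It improves on Frequent Directions by a factor of order $\min\{w,1/\varepsilon\}$.
- We determine the *randomized communication complexity of distributed covariance sketching*, with a lower bound that holds for fully interactive protocols (Theorem 10).

### 1.3 Organization of the Paper

The algorithms are in Section 2 and their guarantees in Section 3. Section 4 discusses earlier work, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Unbiased Compression for Reducing Memory

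Suppose that $\sum_iU_i$ is estimated by including each vector $U_i/p_i$ independently with probability $p_i$. Chen et al. (2022) show that, for a given expected number of terms, the variance is smallest when

$$p_i=\min\{1,\|U_i\|/\tau\} \tag{3}$$

for a suitable threshold $\tau$. We adapt this rule to the spectral decomposition of a matrix, and then build a streaming algorithm around it.

### 2.1 Capping the Spectrum

Algorithm 1 keeps the eigendirections that (3) would cap. It replaces the others by random vectors of equal norm, and then rounds. Larger directions receive more bits.

> **Algorithm 1: Compress$(M;\ell,\tau,\rho)$.**
>
> **Input:** an integer $\ell\ge1$, a threshold $\tau>0$, a precision $\rho\in(0,1]$, and a PSD matrix $M=\sum_i\mu_iv_iv_i^\top$ in spectral form with $\operatorname{tr}M\le\ell\tau$.
>
> 1. Draw independent uniform signs $\xi_{t,i}$. For $t=1,\dots,\ell$, set $z_t=\ell^{-1/2}\sum_{i:\mu_i\le\tau}\xi_{t,i}\sqrt{\mu_i}\,v_i$.
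> 2. Set $M'=\sum_{i:\mu_i>\tau}\mu_iv_iv_i^\top+\sum_tz_tz_t^\top$.
> 3. Write $M'=\sum_ib_ib_i^\top$ with nonzero orthogonal $b_i$. Let $\kappa_i\ge0$ be the least integer with $\|b_i\|^2\le4^{\kappa_i}\tau$.
> 4. Round each coordinate of $b_i$, independently and without bias, to an adjacent multiple of $\gamma_i=\rho2^{-\kappa_i}\sqrt{\tau/d}$. Call the result $\tilde b_i$.
> 5. Return $\sum_i\tilde b_i\tilde b_i^\top$, stored as the integers $\kappa_i$ and the integer vectors $\tilde b_i/\gamma_i$.

The next lemma is the main tool (see Appendix A for a proof).

**Lemma 1.** *Let $M_1,\dots,M_L$ be fixed PSD matrices of trace at most $\ell\tau$. Let $B_a=\mathrm{Compress}(M_a;\ell,\tau,\rho)$, using independent randomness.*

*(a) Each $B_a$ has rank at most $2\ell$, has trace at most $\operatorname{tr}M_a+6\rho\ell\tau$, and is stored in $O(d\ell\log(2/\rho))$ bits.*

*(b) The total error satisfies*

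$$\mathbb E\Big\|\sum_{a=1}^L(B_a-M_a)\Big\|\le165\,\tau\sqrt L+5\rho^2\tau\Big(1+\frac{L\ell}{d}\Big). \tag{4}$$

**Remark 2 (Why the small directions are mixed).** Sampling the eigenvectors themselves by (3) does not give (4). Take $M_a=(\tau/2)I_{2\ell}$ in the coordinate basis, and let $L\le\log_2\ell$. With constant probability some coordinate is selected all $L$ times, and the error is $\tau L/2$. Small values of $L$ account for most of our memory, so we need cancellation there too.

### 2.2 Ensuring Bounded Memory on Long Streams

Consider a stream of pairs $(\omega_t,u_t)$, with positive integer weights $\omega_t$ and unit vectors $u_t$. Its covariance is $C=\sum_t\omega_tu_tu_t^\top$. A nonzero integer row $a$ corresponds to the pair $(\|a\|^2,a/\|a\|)$.

Lay the stream out on the positions $0,1,2,\dots$, giving pair $t$ the next $\omega_t$ positions. Let $u(y)$ be the vector at position $y$. Let $F=\operatorname{tr}C$ be the number of positions filled so far.

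Fix $\alpha\in(0,1]$ and put

$$J=\lceil2\log_2(1/\alpha)\rceil+1,\qquad \ell_j=\Big\lceil\frac{(j+1)^2}{2^{j/2}\alpha}\Big\rceil,\qquad\rho_j=\frac{2^{-j}}{48}. \tag{5}$$

A *node* is an interval $I=[i2^h,(i+1)2^h)$, for integers $h\ge0$ and $0\le i<2^J$. Its *height* is $h$. Its *depth* is the number $j$ of binary digits of $i$, with $j=0$ when $i=0$. A node is a *leaf* if $h=0$ or $j=J$. Otherwise its two halves are its children. The leaves partition $[0,\infty)$. A node is *complete* if it lies in $[0,F)$.

A node of depth $j$ holds about a $2^{-j}$ fraction of the weight seen by the time it is completed. So the length of the stream need not be known in advance.

> **Algorithm 2: Additive-error sketch.**
>
> For a node $I$ of depth $j$, write $\mathrm{Compress}_I(M)=\mathrm{Compress}(M;\ell_j,2|I|/\ell_j,\rho_j)$.
>
> 1. On entering a leaf $I$, draw a uniform position $y_I\in I$. When that position is filled, set $M_I=|I|\,u(y_I)u(y_I)^\top$ and store $B_I=\mathrm{Compress}_I(M_I)$.
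> 2. When a node $I$ with children $I',I''$ becomes complete, set $M_I=B_{I'}+B_{I''}$. Replace the two stored matrices by $B_I=\mathrm{Compress}_I(M_I)$.
> 3. At the end, return the sum of $B_I$ over the maximal complete nodes.

### 2.3 Recycling What Frequent Directions Discards

To replace $\operatorname{tr}C$ by $T_k$ in the error, we run Frequent Directions with only $O(k)$ rows at full precision. The mass that it would discard has trace $O(T_k)$, and we pass this mass to Algorithm 2.

> **Algorithm 3: Relative-error sketch.**
>
> **Input:** $k$, $\alpha$, and a unit $\eta$ that is a negative power of two.
>
> 1. Append each arriving row to a matrix $B$.
> 2. Whenever $B$ has $4k$ rows, write $B^\top B=\sum_i\mu_iv_iv_i^\top$ with $\mu_1\ge\mu_2\ge\cdots$, and put $\delta=\mu_{2k}$.
>    - Feed the pairs $(\lfloor\min\{\mu_i,\delta\}/\eta\rfloor,\,v_i)$ of nonzero weight to Algorithm 2.
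>    - Replace $B$ by the rows $\sqrt{\mu_i-\delta}\,v_i^\top$ for $i<2k$, with entries rounded toward zero to multiples of $\eta$.
> 3. Return $B^\top B$ plus $\eta$ times the output of Algorithm 2.

**Remark 3 (Exact unbiasedness).** Steps 1 and 2 of Algorithm 1 are exactly unbiased. Rounding adds a small bias, which the last term of (4) covers. If words are affordable, exact unbiasedness is simple to obtain. Row-by-row Frequent Directions with $\ell$ rows discards matrices $\delta_tP_t$, where each $P_t$ is a projection and $\Delta=\sum_t\delta_t\le T_k/(\ell-k)$ (Ghashami et al., 2016). Keep one $P_t$ with probability $\delta_t/\Delta$ by reservoir sampling, and add $\Delta P_t$ to the output. The result is unbiased. Its error is always at most $\Delta$, because $\Delta P_t$ and its mean both lie between $0$ and $\Delta I$.

## 3 Memory and Communication Guarantees

We first fix the model. All implied constants are absolute.

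**Definition 4 (Memory).** The memory of a streaming algorithm is the largest number of bits that it retains from one arrival to the next. Computation within an update is exact and is not charged. The stream is fixed independently of the algorithm's coins.

Our algorithms use only fresh coins. Our lower bounds hold even if a random string is available for free.

**Assumption 5 (Word size).** The matrix $A$ has at most $2^w$ rows, its entries are integers of absolute value at most $2^w$, and $d^2\le2^w$.

### 3.1 Streaming Covariance Sketching and PCA

**Theorem 6 (Additive error).** *There is a constant $c_0$ such that, for $1/d\le\alpha\le1$, Algorithm 2 uses $O(d/\alpha+\log F)$ bits and returns a PSD matrix $\widehat C$ of rank $O(1/\alpha)$ with*

$$\mathbb E\|\widehat C-C\|\le c_0\,\alpha\operatorname{tr}C.$$

*Apart from reading the stream, it performs $O(d\alpha^{-2}\log^5(2/\alpha)\log(2F))$ arithmetic operations.*

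As usual, we count a decomposition of a matrix with $O(\ell)$ rows as $O(d\ell^2)$ operations. The constant $c_0$ can be removed at constant cost. To do so, pad the vectors with zeros to dimension $\lceil c_0d\rceil$, run with $\alpha/c_0$, and crop the output.

**Theorem 7 (Memory complexity of streaming PCA).** *Let Assumption 5 hold, with $k\ge1$, $0<\varepsilon\le1$ and $k/\varepsilon\le d/2$.*

*(a) There is a one-pass algorithm that achieves (2), and hence (1), with probability at least $9/10$ using*

$$O\Big(\frac{dk}{\varepsilon}+dkw\Big)\ \text{bits}.$$

*(b) Every one-pass algorithm that achieves (1) or (2) with probability at least $2/3$ on every input uses $\Omega(dk/\varepsilon+dkw)$ bits.*

**Remark 8 (Interpretation of Theorem 7).** The costs of accuracy and of word size add, whereas for Frequent Directions they multiply. The term $dkw$ is the cost of writing down one $k$-dimensional subspace. Up to a constant factor, accuracy $\varepsilon=1/w$ therefore needs no more memory than the answer itself.

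**Remark 9 (Work within an update).** Steps 1 to 3 of Algorithm 1 multiply the stored rows by a small matrix computed from their Gram matrix and the signs. The new rows can then be produced and rounded one coordinate at a time. Besides its encoded input and output, a compression thus needs $O(\ell^2)$ real registers, independently of $d$. We do not analyze floating-point error in these registers.

### 3.2 Federated Covariance Sketching

Now let the rows of $A$ be divided among $s$ clients. A master must output $\widehat C$ with

$$\mathbb E\|\widehat C-C\|\le\alpha\operatorname{tr}C. \tag{6}$$

The cost of a protocol is the worst-case total number of bits sent.

**Theorem 10 (Communication complexity).** *Let Assumption 5 hold, with $\alpha\ge1/d$ and $1\le s\le1/(30\alpha)^2$. Then (6) can be achieved with $O(d\sqrt s/\alpha+sw)$ bits. Every protocol achieving (6) uses $\Omega(d\sqrt s/\alpha)$ bits, even if it is interactive and all messages are visible to everyone.*

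**Remark 11 (Interpretation of Theorem 10).** The protocol has the two rounds of optimal client sampling. Each client first sends one scalar, its trace. It then compresses its data using a threshold computed from the sum of these scalars. The case $s=1$ of the lower bound shows that the term $d/\alpha$ in Theorem 6 is optimal.

## 4 Related Work

### 4.1 Unbiased Sampling of Vectors and Spectra

Capped proportional sampling is classical in survey sampling. Chen et al. (2022) build on its use by Wangni et al. (2018), Wang et al. (2018) and Horváth & Richtárik (2019). Wang et al. apply it to singular values. Benzing et al. (2019) construct minimum-variance unbiased low-rank approximations by keeping large singular directions and mixing small ones with random signs. Steps 1 and 2 of Algorithm 1 are close to their construction. Coding a randomly rounded vector in $O(d)$ bits is due to Alistarh et al. (2017) and Suresh et al. (2017).

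These works control Euclidean or Frobenius variance. We need an operator-norm bound with no logarithmic loss, which we prove by the variational method in the style of Zhivotovskiy (2024).

### 4.2 Streaming and Distributed Sketches

The closest matrix sketches are those of Huang et al. (2021) and Huang (2019). Both split off a part of rank $O(k)$ and sample the remainder, as we do in Section 2.3.

- Huang et al. (2021) use singular value sampling to obtain distributed error $\alpha\operatorname{tr}C$ with $O(d\sqrt{s\log d}/\alpha)$ words, and prove a lower bound for deterministic protocols. Theorem 10 removes the word size and the logarithm from this term and supplies the randomized lower bound.
- Huang (2019) gives a fast streaming sketch with $O(d/\alpha)$ words, whose running time has an additive term $\widetilde O(d\alpha^{-3})$. In Theorem 6 this term is $\widetilde O(d\alpha^{-2})$.

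Cancellation of unbiased errors in a merge tree appears in Agarwal et al. (2013). We take the idea of geometrically shrinking buffers above a sampler from the quantile sketch of Karnin, Lang & Liberty (2016), which Karnin & Liberty (2019) extend to other coresets. For heavy hitters, Bhattacharyya, Dey & Woodruff (2016) use randomization to improve on the bit complexity of the Misra–Gries algorithm. Theorem 7 is a result of this kind for its matrix analogue. To our knowledge, no earlier algorithm for (1) or (2) removes the word size from the term $dk/\varepsilon$.

## 5 Conclusion and Future Work

The randomized memory complexity of PCA in row-update streams is $\Theta(dk/\varepsilon+dkw)$ bits. Only $O(k)$ rows need full precision, and the remaining mass can be held in a hierarchy of coarse sketches whose errors cancel. Two questions remain open.

- Do deterministic algorithms need $\Omega(dk/\varepsilon)$ words?
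- Can the same number of bits give a guarantee at all times, when the rows are chosen in response to the algorithm's outputs?

## A Proof of Lemma 1

Say that $X$ has *variance proxy* $u$ if $\mathbb Ee^{tX}\le e^{t^2u/2}$ for all real $t$. Averaging this over $t\sim N(0,2\lambda)$ gives

$$\mathbb Ee^{\lambda X^2}\le(1-2\lambda u)^{-1/2}\qquad\text{for }\lambda\ge0,\ 2\lambda u<1. \tag{7}$$

### A.1 Rank, Trace and Size

At most $\ell$ eigenvalues of $M$ exceed $\tau$, so $M'$ has rank at most $2\ell$. The $v_i$ are orthonormal, so $\|z_t\|^2=\ell^{-1}\sum_{\mu_i\le\tau}\mu_i$ for every choice of signs. Hence $\operatorname{tr}M'=\operatorname{tr}M$.

Put $e_i=\tilde b_i-b_i$. Then $\|e_i\|\le\rho2^{-\kappa_i}\sqrt\tau$ and $\|b_i\|\le2^{\kappa_i}\sqrt\tau$. Thus $\|\tilde b_i\|^2\le\|b_i\|^2+3\rho\tau$, which gives the trace bound.

The integer vector $\tilde b_i/\gamma_i$ has norm at most $\sqrt d\,(4^{\kappa_i}/\rho+1)$. Encode each integer $y$ by a prefix code of length $O(\log(2+|y|))$. By concavity of the logarithm, row $i$ takes $O(d(\kappa_i+\log(2/\rho)))$ bits. If $\kappa_i\ge1$, then $\|b_i\|^2>4^{\kappa_i-1}\tau\ge\kappa_i\tau$. So $\sum_i\kappa_i\le\ell$, which proves (a).

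### A.2 The Sampling Error

We show that

$$\mathbb E\Big\|\sum_a(M_a'-M_a)\Big\|\le160\,\tau\sqrt L. \tag{8}$$

By scaling, assume $\tau=1$. Let $R_a$ be the part of $M_a$ with eigenvalues at most $1$, so that $\|R_a\|\le1$ and $\operatorname{tr}R_a\le\ell$. Let $z_{a,t}$ be the vectors drawn for $M_a$, and put

$$y_{a,t}=\sqrt\ell\,z_{a,t},\qquad S=\sum_aR_a,\qquad\widehat S=\sum_{a,t}z_{a,t}z_{a,t}^\top.$$

The matrix in (8) is $\widehat S-S$, and $\operatorname{tr}\widehat S=\operatorname{tr}S$.

**Exponential moments.** Let $\lambda=1/(48\sqrt L)$. For fixed $\theta\in\mathbb R^d$, put $X_{a,t}=\langle\theta,y_{a,t}\rangle$ and $u_a=\theta^\top R_a\theta$. Then $X_{a,t}$ is a weighted sum of independent signs. Its variance and variance proxy equal $u_a$, and its fourth moment is at most $3u_a^2$. By (7), and by $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb Ee^{\lambda X_{a,t}^2}\le e^{\lambda u_a+2\lambda^2u_a^2}\quad\text{if }\lambda u_a\le\tfrac14,\qquad\quad\mathbb Ee^{-\lambda X_{a,t}^2}\le e^{-\lambda u_a+2\lambda^2u_a^2}.$$

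Define

$$G_+(\theta)=\sum_{a,t}\Big(\lambda X_{a,t}^2\,\mathbf 1\{\lambda u_a\le\tfrac14\}-\lambda u_a-2\lambda^2u_a^2\Big),$$

$$G_-(\theta)=\sum_{a,t}\Big(-\lambda X_{a,t}^2+\lambda u_a-2\lambda^2u_a^2\Big).$$

By independence, $\mathbb Ee^{G_\pm(\theta)}\le1$ for every $\theta$.

**Uniformity over directions.** Let $\pi_x=N(x,I/\ell)$, and put

$$\Lambda=\ln\Big(1+\int e^{G_+}d\pi_0+\int e^{G_-}d\pi_0\Big).$$

Then $\Lambda\ge0$, and $\mathbb E\Lambda\le\ln3$ by Jensen's inequality. For a unit vector $x$ we have $\mathrm{KL}(\pi_x\|\pi_0)=\ell/2$. The Donsker–Varadhan inequality gives, for all unit $x$ simultaneously,

$$\int G_\pm\,d\pi_x\le\frac\ell2+\Lambda\le\ell\Big(\frac12+\Lambda\Big). \tag{9}$$

**Evaluating the integrals.** Put $q=x^\top Sx+\operatorname{tr}S/\ell$ and $\hat q=x^\top\widehat Sx+\operatorname{tr}S/\ell$. Then

$$\sum_{a,t}\int X_{a,t}^2\,d\pi_x=\ell\hat q,\qquad\sum_{a,t}\int u_a\,d\pi_x=\ell q,\qquad\int u_a\,d\pi_x\le2,\qquad q\le2L.$$

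Every Gaussian variable $Z$, centered or not, satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Under $\pi_x$, the variable $X_{a,t}$ is Gaussian and $u_a$ is a sum of squares of Gaussians. The Minkowski and Cauchy–Schwarz inequalities therefore give

$$\int u_a^2\,d\pi_x\le12,\qquad\int X_{a,t}^2u_a\,d\pi_x\le6\int X_{a,t}^2\,d\pi_x.$$

Use $\mathbf 1\{\lambda u\le1/4\}\ge1-4\lambda u$ in (9), and divide by $\lambda\ell$. This yields

$$\max\big\{(1-24\lambda)\hat q-q,\ \ q-\hat q\big\}\le24\lambda L+\frac{1/2+\Lambda}{\lambda}.$$

Since $24\lambda\le1/2$ and $q\le2L$, we conclude that

$$|x^\top(\widehat S-S)x|=|\hat q-q|\le144\lambda L+\frac{1+2\Lambda}{\lambda}=(51+96\Lambda)\sqrt L.$$

Taking the supremum over $x$ and then the expectation proves (8).

### A.3 The Rounding Error

Condition on all the vectors $b_i$, where $i$ now ranges over the at most $2L\ell$ rows of all $L$ matrices. The rounding error is $Y+Z$, where

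$$Y=\sum_i(b_ie_i^\top+e_ib_i^\top),\qquad Z=\sum_ie_ie_i^\top.$$

Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^d$ points. Every symmetric matrix $H$ satisfies $\|H\|\le2\max_{x\in\mathcal N}|x^\top Hx|$. For a unit vector $x$, Hoeffding's lemma shows that the independent variables $\langle e_i,x\rangle$ have variance proxies $\gamma_i^2/4$.

The rows of each matrix are orthogonal and satisfy $\gamma_i^2\|b_i\|^2\le\rho^2\tau^2/d$. So $x^\top Yx$ has variance proxy $\sum_i\gamma_i^2\langle b_i,x\rangle^2\le L\rho^2\tau^2/d$. Hence

$$\mathbb E\|Y\|\le2\sqrt{2\ln(2\cdot9^d)\,L\rho^2\tau^2/d}\le5\rho\tau\sqrt L.$$

Put $\gamma^2=\rho^2\tau/d\ge\gamma_i^2$. By (7), $\mathbb E\exp(x^\top Zx/\gamma^2)\le2^{L\ell}$. Summing over $\mathcal N$ and applying Jensen's inequality gives

$$\mathbb E\|Z\|\le2\gamma^2(d\ln9+L\ell\ln2)\le5\rho^2\tau(1+L\ell/d).$$

Adding these two bounds to (8) proves (b). ∎

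## B Proof of Theorem 6

**Every call to Compress is valid.** We show by induction on the height that $\operatorname{tr}M_I\le2|I|$. A leaf has $\operatorname{tr}M_I=|I|$. By Lemma 1(a), a valid call at a node $I'$ of depth $j$ increases the trace by at most $12\rho_j|I'|$.

For $j\ge1$, the nodes of depth $j$ and height $h$ partition $[2^{h+j-1},2^{h+j})$. So all nodes of depth $j$ are disjoint. The nodes of depth $0$ inside $I$ have total length at most $2|I|$. Therefore

$$\operatorname{tr}M_I\le|I|\Big(1+24\sum_{j\ge0}\rho_j\Big)=2|I|.$$

**Memory.** A maximal complete node has an even index $i$ with $i+1=\lfloor F/2^h\rfloor$. Its depth determines the number of binary digits of $i+1$, and hence determines $h$. So there is at most one such node of each depth. We also store at most one matrix for the current leaf, its sampled position, and $F$. By Lemma 1(a) and (5), the number of bits is

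$$O\Big(\log F+d\sum_{j\le J}(j+1)\ell_j\Big)=O\big(\log F+d/\alpha+dJ^2\big)=O(\log F+d/\alpha).$$

The rank of the output is at most $2\sum_j\ell_j=O(1/\alpha)$.

**Error.** Telescoping over the tree gives

$$\widehat C=\sum_{\text{complete leaves }I}M_I+\sum_{\text{complete nodes }I}(B_I-M_I). \tag{10}$$

The set of complete nodes is deterministic.

Consider the first sum. Its terms are independent, and $\mathbb EM_I=\sum_{y\in I}u(y)u(y)^\top$. Leaves of length one contribute no sampling error. Every longer leaf meeting $[0,F)$ has length at most $2^{1-J}F\le\alpha^2F$. The variance of the first sum in Frobenius norm is thus at most $\sum_{|I|>1}|I|^2\le\alpha^2F^2$. The incomplete leaf holds trace at most $\alpha^2F$. So the first sum is within $2\alpha F$ of $C$ in expected operator norm.

For the second sum, group the nodes by height $h$ and depth $j$. A group has at most $2^j$ nodes, all with threshold $\tau=2^{h+1}/\ell_j$. Condition on the sampled positions and on all compressions at smaller heights. The inputs of the group are then fixed, and Lemma 1(b) applies. Since $\rho_j^22^j\le1$ and $\ell_j=O(1/\alpha)=O(d)$, the expected norm of the group's error is

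$$O\big(2^h\,2^{j/2}/\ell_j\big).$$

A nonempty group has $2^h\le2^{1-j}F$. Summing over $h$ and then over $j$ gives

$$O\Big(F\sum_j\frac{2^{-j/2}}{\ell_j}\Big)=O\Big(\alpha F\sum_j\frac1{(j+1)^2}\Big)=O(\alpha F).$$

**Running time.** The input of a node of depth $j$ has $O(\ell_j)$ rows, so its compression costs $O(d\ell_j^2)$ operations. Each height costs $O(d\sum_{j\le J}2^j\ell_j^2)=O(dJ^5/\alpha^2)$. There are $O(\log(2F))$ heights. ∎

## C Proof of Theorem 7

### C.1 The Upper Bound

**Inputs of small rank.** While the current matrix $C$ has rank below $2k$, we also store it exactly. Let $\mathcal J$ index a maximal nonsingular principal submatrix. Then $C=C_{\cdot\mathcal J}C_{\mathcal J\mathcal J}^{-1}C_{\mathcal J\cdot}$, so it suffices to store $\mathcal J$ and these integer columns. This takes $O(dkw)$ bits. If the rank never reaches $2k$, we output $C$.

Suppose from now on that the final rank is $r\ge2k$. We bound $T_k$ from below, following Clarkson & Woodruff (2009). The product of the nonzero eigenvalues of $C$ is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. So $\lambda_1^k\lambda_{k+1}^{r-k}\ge1$. It follows that

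$$T_k\ge\lambda_{k+1}\ge\min\{1,1/\lambda_1\}\ge2^{-4w}. \tag{11}$$

**The discarded mass.** Run Algorithm 3 with $\alpha=\varepsilon/(20(1+4c_0)k)$. If necessary, pad the input of Algorithm 2 to dimension $\lceil1/\alpha\rceil=O(d)$ and crop its output.

Each shrinking step removes $D=\sum_i\min\{\mu_i,\delta\}v_iv_i^\top$. Let $R$ be the sum of these matrices, and let $\widetilde R\preceq R$ be the same sum with weights rounded down to multiples of $\eta$. Then

$$C=B^\top B+R+E,$$

where $E$ collects the errors from rounding $B$.

At all times $\|B\|_F\le\|A\|_F\le2^{2w}$. Each rounding of $B$ therefore contributes at most $2^{2w+1}\eta\sqrt{2kd}$ to the nuclear norm $\|E\|_*$. Each step contributes at most $4k\eta$ to $\operatorname{tr}(R-\widetilde R)$. There are at most $2^w$ steps, so

$$\zeta:=\|E\|_*+\operatorname{tr}(R-\widetilde R)\le2^{O(w)}\eta.$$

By (11), we can fix $\eta=2^{-O(w)}$ in advance so that $\zeta\le\alpha T_k$.

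Let $P_*$ project onto the top $k$ eigenvectors of $C$. Each $D$ satisfies $\|D\|\le\delta$ and $\operatorname{tr}D\ge2k\delta$. Hence $\operatorname{tr}(P_*D)\le\frac12\operatorname{tr}D$. Summing over the steps gives

$$\operatorname{tr}R\le2\operatorname{tr}\big((I-P_*)R\big)\le2(T_k+\|E\|_*)\le4T_k.$$

**Conclusion.** The stream fed to Algorithm 2 is a deterministic function of $A$. Its covariance is $\widetilde R/\eta$, and its total weight is $2^{O(w)}$. By Theorem 6,

$$\mathbb E\|\widehat C-C\|\le\zeta+c_0\alpha\operatorname{tr}\widetilde R\le(1+4c_0)\alpha T_k=\frac{\varepsilon T_k}{20k}.$$

Markov's inequality gives (2) with probability at least $9/10$. The matrix $B$ takes $O(dkw)$ bits, and Algorithm 2 takes $O(dk/\varepsilon+w)$ bits. ∎

### C.2 The Lower Bound

Since (2) implies (1), it suffices to treat (1).

**The term $dkw$.** Let $A=[I_k\ X]$, where $X$ is uniform in $\{1,\dots,2^w\}^{k\times(d-k)}$. Then $T_k=0$, so a correct output projects onto the row space and determines $X$. For fixed coins, an algorithm with $b$ bits has at most $2^{b+1}$ outputs. Success with probability $2/3$ forces $b=\Omega(k(d-k)w)=\Omega(dkw)$.

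**The term $dk/\varepsilon$.** This bound is due to Woodruff (2014). We include a proof for our range of parameters. Below we choose a large integer constant $K$ and set $c=1/(3200K)$. We may assume $\varepsilon\le c$, since otherwise the first bound suffices.

Put $p=\lfloor\sqrt{d/2}\rfloor$, $m=p^2\in[d/8,d/2]$ and $r=k\lfloor c/\varepsilon\rfloor\le m$. The stream begins with the rows

$$(p\,\mathbf e_j,\ \sigma_j)\in\mathbb R^{d-m}\times\mathbb R^m,\qquad j=1,\dots,r, \tag{12}$$

where the $\mathbf e_j$ are coordinate vectors and the $\sigma_j$ are independent uniform sign vectors. Let $mH$ be the covariance of these rows. Then $\operatorname{tr}H=2r$. A random $r\times m$ sign matrix has expected norm $O(\sqrt m)$. So $\|H\|\le c_1$ with probability at least $0.99$, for a constant $c_1\ge1$. Set $K=\lceil120c_1^2\rceil$.

Split $\{1,\dots,r\}$ into groups of size $k$, and fix one group. For each $j$ in it, append $K$ copies of $(p\,\mathbf e_j,0)$. There are at most $d$ rows in total. Let $\Pi$ project onto the group's coordinates, and let $Q$ project onto the last $m$ coordinates. Then $C/m=K\Pi+H$.

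Suppose that $\|H\|\le c_1$ and that the output $P$ satisfies (1). Let $P_*$ be the optimal projection. The $k$-th eigenvalue gap of $C/m$ is at least $K-c_1\ge K/2$, and $T_k\le2rm$. Hence

$$\frac K4\|P-P_*\|_F^2\le\operatorname{tr}\big((P_*-P)C/m\big)\le2\varepsilon r\le2ck. \tag{13}$$

Comparing $P_*$ with $\Pi$ gives

$$\frac K2\|P_*-\Pi\|_F^2\le\operatorname{tr}\big(H(P_*-\Pi)\big)\le c_1\sqrt{2k}\,\|P_*-\Pi\|_F. \tag{14}$$

Since $P_*$ commutes with $K\Pi+H$, and $Q\Pi=0$, we have

$$KQP_*\Pi-QH\Pi=QH(P_*-\Pi)\Pi-Q(P_*-\Pi)H\Pi.$$

Combining this with (13) and (14) yields

$$\|KQP\Pi-QH\Pi\|_F\le\sqrt{8cKk}+\frac{6c_1^2\sqrt k}{K}\le\frac{\sqrt k}{10}.$$

The nonzero entries of $QH\Pi$ are the group's $km$ signs divided by $\sqrt m$. So $P$ reveals all but at most $1\%$ of these signs, and this happens with probability above $1/2$.

Consider the memory state after the rows (12), which does not depend on the chosen group. By Fano's inequality, its mutual information with the group's signs, given the coins, is at least $0.45\,km-1=\Omega(km)$ bits. The $r/k$ groups are independent, so the state has $\Omega(rm)=\Omega(dk/\varepsilon)$ bits. ∎

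## D Proof of Theorem 10

**Upper bound.** Client $a$ sends the trace $F_a$ of its covariance, and the master returns $F=\sum_aF_a$. This costs $O(sw)$ bits. Assume $F>0$, and put

$$\ell=\Big\lceil\frac1{\alpha\sqrt s}\Big\rceil,\qquad\tau=\frac F{s\ell}.$$

Client $a$ splits its covariance into $\lceil sF_a/F\rceil$ equal parts, each of trace at most $\ell\tau$. It sends $\mathrm{Compress}(\cdot\,;\ell,\tau,1)$ of each part, and the master adds up what it receives.

There are $L\le2s$ parts. By Lemma 1, they take $O(sd\ell)=O(d\sqrt s/\alpha)$ bits, and the expected error is $O(\tau\sqrt s+F/d)=O(\alpha F)$. Padding and rescaling, as described after Theorem 6, give (6).

**Lower bound.** Take $p$ and $m$ as in Appendix C.2, and put $r=\lfloor1/(30\alpha\sqrt s)\rfloor$. Then $1\le r\le d/30$. Give each client an independent copy of the rows (12), with sign matrix $\Sigma_a\in\{\pm1\}^{r\times m}$. There are $sr\le d^2$ rows and $N=srm$ signs, and $\operatorname{tr}C=2N$.

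An off-diagonal block of $C$ equals $pS$, where $S=\sum_a\Sigma_a$. So (6) provides an estimate $\widehat S$ with

$$\mathbb E\|\widehat S-S\|_F\le\frac{\sqrt r}{p}\cdot2\alpha N=2\alpha r\sqrt s\,\sqrt N\le\frac{\sqrt N}{15}. \tag{15}$$

Fix the coins so that (15) holds on average over the input. Suppose that the protocol sends at most $N/3$ bits, and let $\mathcal T$ be its transcript.

For each sign $\sigma$, Pinsker's inequality gives $\mathbb E\big[(\mathbb E[\sigma\mid\mathcal T])^2\big]\le2I(\sigma;\mathcal T)$, with information measured in nats. The signs are independent, so these mutual informations sum to at most $(N/3)\ln2$. Therefore

$$\sum_\sigma\mathbb E\operatorname{Var}(\sigma\mid\mathcal T)\ge N/2.$$

The inputs consistent with a transcript form a product set, so the matrices $\Sigma_a$ are independent given $\mathcal T$. Draw a conditionally independent copy $(\Sigma_a')$ of the input given $\mathcal T$, and put $X=\sum_a(\Sigma_a-\Sigma_a')$. Given $\mathcal T$, the summands are independent and symmetric, each with squared Frobenius norm at most $4rm$. Hence

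$$\mathbb E\|X\|_F^2\ge N,\qquad\mathbb E\|X\|_F^4\le3(4N)^2.$$

By Hölder's inequality,

$$\mathbb E\|X\|_F\ge\frac{(\mathbb E\|X\|_F^2)^{3/2}}{(\mathbb E\|X\|_F^4)^{1/2}}\ge\frac{\sqrt N}{7}.$$

But $\widehat S$ is a function of $\mathcal T$, so (15) and the triangle inequality give $\mathbb E\|X\|_F\le2\sqrt N/15<\sqrt N/7$. This is a contradiction. The protocol must send more than $N/3=\Omega(d\sqrt s/\alpha)$ bits. ∎
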